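# A Componentwise Backward Error Bound for Online Optimal Power Flow on Lightly Loaded Radial Networks With One Control Direction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online gradient algorithm of Gan and Low for optimal power flow (OPF) is implemented with linearized sensitivities, whose error its log-barrier multiplies by unbounded weights. We ask whether this error amounts to a small relative change in each injection increment and each voltage increment separately. We consider single-phase radial networks in which all devices move along one direction of the complex power plane, at an angle to the line impedances bounded away from 90°. The loading $\epsilon$ is below a threshold independent of network size. We prove that the answer is yes, with relative error $O(\epsilon)$, up to a voltage residual $O(\tau(\gamma+\epsilon)\epsilon^2)$. Here $\tau$ measures the misalignment between the control and the lines, and $\gamma$ the spread of impedance angles. The residual vanishes on aligned networks, such as DC feeders and lossless feeders under volt/var control. For these networks, with strictly feasible two-sided limits and nonnegative convex separable costs plus losses, the linearized algorithm has exactly one fixed point for every barrier weight, and its Jacobian is stable. Moreover the strictly feasible set is connected, and every local minimum is globally optimal up to a factor $1+O(\epsilon)$ and the usual barrier term. Under misalignment, examples show that such a cost bound needs a voltage margin of the order of the residual, and that stability can fail.**

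***Index Terms*—Backward error, distflow equations, interior point method, online optimization algorithm, optimal power flow (OPF).**

## I. Introduction

Online algorithms for OPF use measured voltages in place of computed ones. The algorithm of Gan and Low [1] is the feedback loop

$$\text{controller:}\qquad u(t+1)=[u(t)-\Gamma g(t)]_X \tag{1a}$$

$$\text{network:}\qquad v(t)=v(u(t)) \tag{1b}$$

where $u$ is the control, $v$ the vector of squared voltage magnitudes, $\Gamma$ a positive diagonal matrix of stepsizes, and $[\cdot]_X$ the projection onto the device limits. The analysis in [1] takes $g$ to be the gradient of a cost plus a voltage barrier. The experiments replace $\partial_uv$ by a constant matrix from the linearized DistFlow equations [2].

The known error bounds for linearized power flow, e.g., [3], [4], compare two voltages at the same injection. Such bounds say little near a voltage limit. A step that leaves $v_i$ unchanged may be predicted to raise it, and the barrier gives this discrepancy an arbitrarily large weight. We therefore ask a different question. *Can every true increment $(\Delta u,\Delta v)$ be made an exact solution of the linearized equations by changing each entry by a small fraction of itself?* If so, fixed loads stay fixed and no voltage changes direction, so the size of the barrier is irrelevant. This kind of error is standard in numerical linear algebra [13], and acyclic matrices are known to behave well under it [14]. To our knowledge it has not been studied for power flow.

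See [5], [6] for analyses that treat the linearization error as a bounded disturbance. The closest work is [7]. It proves uniqueness and global convergence for approximate gradients that are strongly monotone and Lipschitz, and certifies monotonicity by a matrix inequality for a given network and penalty weight. Results on global optimality restrict the voltage upper limits [8], drop injection lower limits [9], or impose conditions on the binding limits [10]. Feasible paths are computed in [11], and their absence is certified in [12], instance by instance.

**Summary and contributions.** We formulate the problem in Section II. All results concern one control direction and a loading bound that does not depend on the number of buses.

We prove in Section III an inequality for products of potentials on a tree and derive from it the backward error bound. We show in Section IV that on aligned networks the linearized algorithm has a unique fixed point and a stable Jacobian. No condition on the barrier weight or on strong convexity of the cost is needed. Unlike [7], we do not prove global convergence.

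We prove in Section V that a fixed point of either algorithm is nearly as good as any point with a voltage margin of order $\tau(\gamma+\epsilon)\epsilon^2$, and that this order cannot be reduced. This determines how strictly feasible a comparison point must be. The bound in [1, Theorem 6] instead needs spare reactive capacity at every bus, so it does not apply when some load is fixed.

We give in Section VI explicit constants for aligned networks with separable costs, valid for $\epsilon\le1/6$. We conclude in Section VII.

## II. Problem Formulation

### A. Model

Consider a tree with root $0$, other buses $N=\{1,\dots,n\}$, and lines $e=(i,j)\in E$ pointing away from the root. Let $\mathbb P_k$ be the path from $0$ to $k$, and $T_e$ the set of buses below $e$. Line $e$ has impedance $z_e=r_e+\mathbf ix_e\neq0$ with $r_e,x_e\ge0$, and carries current $I_e$ toward the root. With $V_0=1$ and injections $s_k$, the power flow equations are

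$$V_j-V_i=z_eI_e,\qquad I_e=\sum_{k\in T_e}(s_k/V_k)^H \tag{2}$$

where $H$ denotes conjugation. Put $v_k=|V_k|^2$ and $\ell_e=|I_e|^2$. Products, absolute values and inequalities of vectors are componentwise.

Fix a *control direction* $d\in\mathbb C$ with $|d|=1$. The injections are
$$s=s^0+du,\qquad u\in X:=\textstyle\prod_i[\underline u_i,\overline u_i].$$
Thus $d=1$ is real power control and $d=\mathbf i$ is volt/var control. The base injections $s^0$ are arbitrary complex numbers, and a fixed load has $\underline u_i=\overline u_i$. Write
$$z_e=d\rho_e(1+\mathbf i\tau_e),\qquad \tau:=\max_e|\tau_e|,\qquad \gamma:=\max_{e,f}|\tau_e-\tau_f|.$$

We call the network *aligned* if $\tau=0$. Examples are DC feeders, resistive feeders under real power control, lossless feeders under volt/var control, and feeders of one conductor type whose control increments have the matching power factor. With one conductor type, $\gamma=0$ for any $d$.

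Define

$$(Fa)_e:=\sum_{k\in T_e}a_k,\qquad R:=F^T\mathrm{Diag}(\rho)F. \tag{3}$$

Then $R_{kl}$ is the sum of $\rho_e$ over $\mathbb P_k\cap\mathbb P_l$, and the linearized DistFlow equations read $\Delta v=2R\,\Delta u$. For line vectors let $\|y\|^2:=\sum_e\rho_e|y_e|^2$. For bus vectors let $\|a\|_*:=\|R|a|\|_\infty$.

### B. Optimal Power Flow (OPF)

The cost is

$$C(u):=c_0\sum_er_e\ell_e+\sum_iC_i(u_i) \tag{4}$$

where $c_0\ge0$ and each $C_i$ is convex, twice continuously differentiable, and nonnegative on its interval. Up to a constant, this includes the convex costs of [1] with a linear, nonnegative substation price. For $\mu=(\underline\mu,\overline\mu)>0$ let

$$L:=C+\sum_i\phi_i(v_i),\qquad \phi_i(v_i):=-\underline\mu\ln(v_i-\underline v_i)-\overline\mu\ln(\overline v_i-v_i). \tag{5}$$

Its domain is $X^\circ:=\{u\in X:\underline v<v(u)<\overline v\}$. A point $u\in X$ has *margin* $\delta\ge0$ if $\underline v+\delta\le v(u)\le\overline v-\delta$.

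The *exact algorithm* is (1) with $g=\partial L$. The *linearized algorithm* uses the approximate gradient $g=\partial\hat L$ of [1, (21)]. In our notation, for $k\in\mathbb R^n$,

$$\langle\partial\hat L(u),k\rangle=c_0\mathcal L(u)[k]+\sum_iC_i'(u_i)k_i+\sum_i\phi_i'(v_i)(2Rk)_i \tag{6}$$

$$\mathcal L(u)[k]:=\sum_{e=(i,j)}r_e\Big(2\,\mathrm{Re}(Y_e)(Fk)_e-|Y_e|^2(2Rk)_i\Big) \tag{7}$$

with $Y_e:=dI_e/V_i$ and $(Rk)_0:=0$.

*Definition 1:* A point $u^*\in X^\circ$ is a *fixed point* if $\langle g(u^*),u-u^*\rangle\ge0$ for all $u\in X$.

Fixed points of the exact algorithm are called local minima in [1].

### C. Assumptions

Fix $\Theta\ge1$. We assume:

A1: $\rho_e>0$ for all $e$, and $\tau\le\Theta$. If $c_0>0$, then also $r_e/\rho_e\le\Theta\,r_f/\rho_f$ for all $e,f$.

A2: For some $0<\epsilon\le1/6$, with $s_l^{\max}:=\max_{u\in X}|s_l|$,
$$\sum_{e\in\mathbb P_k}|z_e|\,(Fs^{\max})_e\le\epsilon(1-\epsilon),\qquad k\in N.$$

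Under A2, (2) is a fixed point equation for a contraction of $\{V:|V-1|\le\epsilon\}$ with modulus $\epsilon/(1-\epsilon)$, as in [3], [4]. Its solution is the *operating point* of $u$ and is smooth in $u$.

Throughout, $K$ and $\epsilon_0$ are positive constants that depend only on $\Theta$, with $K\epsilon_0\le1/2$. They do not depend on $n$, the tree, the line lengths, the limits, the costs or $\mu$.

## III. Solution Strategy

### A. A Product Inequality

*Lemma 1 (Products of potentials):* For all $a,b\in\mathbb R^n$,

$$|Ra|\,|Rb|\le R\big(|a|\,|Rb|+|b|\,|Ra|\big). \tag{8}$$

The lemma is proved in Appendix A. For $a=b\ge0$ it is a known inequality for Green potentials [15].

For signed vectors it can fail on meshed networks, where $R$ is the inverse grounded Laplacian. Take a ring of eight buses, each also joined to bus 0, with unit lines. Let $a=e_1-e_5$ and $b=e_3-e_7$. The right side of (8) vanishes by symmetry, but the left side is positive at bus 2.

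### B. Backward Error

*Theorem 2 (Backward error):* Suppose A1–A2 hold with $\epsilon\le\epsilon_0$, and let $u\in X$. Let $(h,w)$ be either $(u'-u,\,v(u')-v(u))$ with $u'\in X$, or $(h,\,\partial_uv(u)h)$ with $h\in\mathbb R^n$. Then there are $\hat h,\zeta\in\mathbb R^n$ with

$$|\hat h-h|\le K\epsilon|h| \tag{9a}$$
$$|2R\hat h-(w+\zeta)|\le K\epsilon|w+\zeta| \tag{9b}$$
$$\|F(\hat h-h)\|\le K\epsilon\|Fh\| \tag{9c}$$
$$\|\zeta\|_\infty\le K\tau(\gamma+\epsilon)\epsilon\,\|h\|_*. \tag{9d}$$

Conversely, for every $\hat h$ there are $h,\zeta$ that satisfy (9) with $w=\partial_uv(u)h$.

The theorem is proved in Appendix B. For $h=u'-u$ we have $\|h\|_*\le2\epsilon$, so $\zeta=O(\tau(\gamma+\epsilon)\epsilon^2)$. On an aligned network $\zeta=0$.

By duality, (9) says that Tellegen's identity [17] holds approximately between the true network and the linearized one. The defect consists of products of two potentials, and Lemma 1 bounds these by the terms of the identity itself.

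## IV. Linearized Gradient Algorithm

*Theorem 3 (Uniqueness and stability):* Suppose A1–A2 hold with $\epsilon\le\epsilon_0$, the network is aligned, and $X^\circ\ne\emptyset$. Then, for every $\mu>0$:

1) The linearized algorithm has exactly one fixed point $u^*$.
2) Let $\mathcal J$ be the Jacobian of $\partial\hat L$ at any point of $X^\circ$. For every positive diagonal $\Gamma$, each eigenvalue $\lambda$ of each principal submatrix of $\Gamma\mathcal J$ satisfies $\lambda\neq0$ and $|\arg\lambda|\le K\epsilon$.
3) Suppose $\partial_i\hat L(u^*)\ne0$ for each controllable device at a limit. Then $u^*$ is locally exponentially stable once $\Gamma$ is scaled down sufficiently.

The theorem is proved in Appendix C. On the same networks the exact algorithm can have several fixed points; see Appendix E.

## V. Optimality Analysis

### A. Suboptimality Bound

*Theorem 4 (Suboptimality bound):* Suppose A1–A2 hold with $\epsilon\le\epsilon_0$. Let $u^*$ be a fixed point of either algorithm, and let $\tilde u$ have margin $K\tau(\gamma+\epsilon)\epsilon^2$. Then

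$$C(u^*)\le(1+K\epsilon)\,C(\tilde u)+2n\|\mu\|_\infty. \tag{10}$$

For loss minimization (all $C_i=0$), the factor is $1+K\epsilon^2$.

The theorem is proved in Appendix D. With mixed conductors the margin has the order $\epsilon^2$ of the classical linearization error. With one conductor type it has order $\epsilon^3$. On an aligned network it is zero, so $\tilde u$ may be a global optimum, however thin the feasible set is.

*Corollary 5 (Connectedness):* If A1–A2 hold with $\epsilon\le\epsilon_0$ and the network is aligned, then $X^\circ$ is path connected.

*Proof:* The components of $X^\circ$ are relatively open in $X$ and path connected. Fix $\tilde u\in X^\circ$ and take $C(u)=\|u-\tilde u\|_2^2$. Since $L\to\infty$ at the voltage limits, $L$ has a minimizer $u^*$ on each component, and it is a fixed point. By (10), $\|u^*-\tilde u\|_2^2\le2n\|\mu\|_\infty$. For small $\mu$ this puts $u^*$ in the component of $\tilde u$. ■

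### B. Tightness

*Theorem 6 (Tightness):* Let $d\in\{1,\mathbf i\}$. There is an absolute constant $c>0$ such that, for all $0<\epsilon\le c$, each of the following occurs on a network with at most five buses that satisfies A1–A2 with $\Theta=1$ and $c_0=0$.

1) For any given $0\le\gamma\le\tau\le1$ with $\tau>0$: the set $X^\circ$ is disconnected, a point with margin $c\tau(\gamma+\epsilon)\epsilon^2$ has zero cost, and for every $\mu$ the exact algorithm has a fixed point of cost at least $c\epsilon^2$.
2) For the same $\tau,\gamma$ and any $\underline\mu=\overline\mu$: a global minimizer of $L$ is an unstable fixed point of the linearized algorithm for every $\Gamma$.
3) For $\tau=0$: as $\mu\to0$, the exact algorithm has fixed points whose costs tend to $(1+\epsilon/20)C(\tilde u)>0$, where $\tilde u$ has margin zero.

The theorem is proved in Appendix E. Thus the margin and the factor $1+K\epsilon$ in Theorem 4 have the right orders, and alignment cannot be dropped from Theorem 3 or Corollary 5. The first two examples use narrow voltage windows at two buses.

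## VI. Refinements

The constants above are not optimized. In the following case we can give them explicitly.

*Theorem 7 (Explicit constants):* Suppose A1–A2 hold with any $\epsilon\le1/6$, the network is aligned, and $c_0=0$. Then Theorem 2 holds with (9) replaced by

$$|U\hat h-h|\le3\epsilon|h|,\qquad |U\,(2R\hat h)-w|\le3\epsilon|w| \tag{11}$$

where $U\in[1-\epsilon,1+\epsilon]^n$ depends only on the operating points. Theorem 3 holds with $|\arg\lambda|\le2\arcsin3\epsilon\le\pi/3$, and Corollary 5 holds. For every $\tilde u$ with margin zero, the linearized fixed point satisfies
$$C(u^*)\le\kappa\big(C(\tilde u)+n\|\mu\|_\infty\big),\qquad \kappa:=\frac{(1+\epsilon)(1+3\epsilon)}{(1-\epsilon)(1-3\epsilon)}.$$
Exact fixed points satisfy the same bound with $\kappa^2$.

The theorem is proved in Appendix F.

## VII. Conclusions

We have shown that, on lightly loaded radial networks with one control direction, linearization causes a small relative error in each increment, plus a voltage residual whose order we have determined. On aligned networks the residual vanishes. This gives uniqueness, local stability and near optimality under a loading condition that is independent of the barrier and of the network size. Global convergence of the linearized iteration remains open. We have not treated independent control of real and reactive power, line limits, or multiphase networks.

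## Appendix A: Proof of Lemma 1: Products of Potentials

For a bus vector $g$ put $g_0:=0$, and for $e=(i,j)$ put
$$(\nabla g)_e:=(g_j-g_i)/\rho_e,\qquad [g]_e:=|g_i|+|g_j|.$$
Note that $\nabla Rb=Fb$. Lemma 1 is part 1 of the next lemma with $\psi=0$.

*Lemma 8:* Let $a,b\in\mathbb R^n$, $\psi\in\mathbb R^E$, $g=Rb$ and $\nabla f=Fa+\psi$. With $e=(i,j)$ the line entering $j$, define
$$m_j:=|f_jb_j|+|g_ja_j|+\rho_e|\psi_e(Fb)_e|,\qquad B_k:=\sum_{e\in\mathbb P_k}\rho_e\big((Fm)_e+|\psi_eg_i|\big).$$
Then:

1) $|f_kg_k|\le B_k$.
2) $\sum_{e\in\mathbb P_k}[f]_e\,|g_j-g_i|\le7B_k$.
3) If $\psi=0$, then $|f_ig_j|\le B_j$ and $|f_jg_i|\le B_j$ on every line $(i,j)$.

*Proof:* For real numbers $f,g,\alpha,\beta$ let
$$\Phi(f,g,\alpha,\beta):=\max\big\{|f\beta-g\alpha|,\ \mathrm{sgn}(fg)(f\beta+g\alpha)\big\}.$$
It has three properties.

(i) It is subadditive in $(\alpha,\beta)$, being a maximum of linear functions. It is at most $|f\beta|+|g\alpha|$.

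(ii) It is continuous, because $|f\beta-g\alpha|=|f\beta+g\alpha|$ when $fg=0$. Being piecewise affine in $f$, it is Lipschitz in $f$ with constant $|\beta|$.

(iii) It is nondecreasing in $t$ along $(f+\alpha t,\,g+\beta t)$. To see this, note that $W:=f\beta-g\alpha$ is constant along this line, and that the product $p:=fg$ satisfies $(p')^2=W^2+4\alpha\beta p$. Wherever $\Phi>|W|$ we thus have $\alpha\beta p>0$, $\Phi=|p|'$ and $\Phi'=2|\alpha\beta|>0$. Since $\Phi$ is continuous and at least $|W|$, the claim follows.

Now let $\alpha=Fa$ and $\beta=Fb$. Traverse the line $e=(i,j)$ as follows. First let $f$ jump from $f_i$ to $f_i+\rho_e\psi_e$. Then move $(f,g)$ with velocity $(\alpha_e,\beta_e)$ for time $\rho_e$, ending at $(f_j,g_j)$.

Put $\Phi_e:=\Phi(f_j,g_j,\alpha_e,\beta_e)$. We claim that
$$\Phi(f_i,g_i,\alpha_e,\beta_e)\le\Phi_e+\rho_e|\psi_e\beta_e|\le(Fm)_e.$$
The first inequality follows from (ii) and (iii). The second follows from (i) by induction from the leaves, since $(\alpha_e,\beta_e)$ equals $(a_j,b_j)$ plus the sum of $(\alpha,\beta)$ over the lines leaving $j$.

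By (iii), both $|W|$ and $|p|'$ are at most $(Fm)_e$ along $e$. The jump changes $|p|$ by at most $\rho_e|\psi_eg_i|$. So $|p|$ starts at zero and has total increase at most $B_k$ along $\mathbb P_k$. This proves part 1.

It also shows that $|p|$ has total variation at most $2B_k$. Since $2|f\beta|\le|W|+|p'|$, the integral of $|f\beta|$ along $\mathbb P_k$ is at most $3B_k/2$. An affine function on $[0,\rho]$ satisfies $\rho(|f(0)|+|f(\rho)|)\le4\int_0^\rho|f|$. Hence the sum in part 2 is at most
$$6B_k+\sum_{e\in\mathbb P_k}\rho_e^2|\psi_e\beta_e|\le7B_k.$$

For part 3, the numbers $|f_ig_j|$ and $|f_jg_i|$ differ by at most $\rho_e|W|\le B_j-B_i$. Their product is at most $B_iB_j$ by part 1. If one exceeded $B_j$, the other would exceed $B_i$, a contradiction. ■

## Appendix B: Proof of Theorem 2: Backward Error

Replacing $(z,s,I)$ by $(z/d,s/d,dI)$ preserves (2) and the voltages. So in Appendices B–D and F we take $d=1$, while $r_e$ still denotes the weight in (4). The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\Theta$.

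Put $\nu:=s^{\max}/(1-\epsilon)$ and $\omega:=F\nu$. By A2,

$$(R\nu)_k=\sum_{e\in\mathbb P_k}\rho_e\omega_e\le\sum_{e\in\mathbb P_k}|z_e|\omega_e\le\epsilon. \tag{12}$$

Let $G$ assign half of a line quantity to each end of the line, $(Gy)_k:=\frac12\sum_{e\ni k}y_e$ for $k\in N$. Define
$$\mathcal D(b,g):=G\big(\rho\,\omega\,|Fb|+\rho\,\omega^2[g]\big).$$

*Lemma 9:* Every real or complex bus vector $g$ satisfies

$$\|\omega[g]\|\le2\epsilon\|\nabla g\|. \tag{13}$$

If $|\nabla g|\le|Fb|$ and $|\sigma|\le\mathcal D(b,g)$, then $\|\sigma\|_*\le2\epsilon\|b\|_*$ and $\|F\sigma\|\le2\epsilon\|Fb\|$.

*Proof:* We have $R_{ki}\le R_{kj}\le R_{kl}$ for $l\in T_{(i,j)}$. Hence for $a\ge0$,

$$\big(RG(\rho\,\omega\,Fa)\big)_k\le\sum_lR_{kl}a_l\sum_{e\in\mathbb P_l}\rho_e\omega_e\le\epsilon(Ra)_k. \tag{14}$$

Take $a=\nu$ and put $\pi:=G(\rho\omega^2)$. The row sums of $R\,\mathrm{Diag}(\pi)$ are at most $\epsilon^2$, so $\mathrm{Diag}(\pi)\preceq\epsilon^2R^{-1}$. Therefore
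$$\|\omega[g]\|^2\le4\sum_k\pi_k|g_k|^2\le4\epsilon^2\|\nabla g\|^2.$$

Next, $|\nabla g|\le|Fb|$ gives $\|g\|_\infty\le\|b\|_*$. So (14) gives $\|\sigma\|_*\le(\epsilon+2\epsilon^2)\|b\|_*$. Finally $\|F\sigma\|=\max\{f^T\sigma:\|\nabla f\|=1\}$, and by (13),
$$f^T\sigma\le\tfrac12\|\omega[f]\|\big(\|Fb\|+\|\omega[g]\|\big)\le(\epsilon+2\epsilon^2)\|Fb\|.\qquad■$$

*Proof of Theorem 2:* We proceed in four steps.

*Step 1: Tangent equations.* Call a solution of (2), with any injections, a *state* if $|F^{-1}I|\le\nu$. States satisfy $|I|\le\omega$ and $|V-1|\le\epsilon$. Operating points are states, and so is the midpoint in $V$ of two of them.

The quantities $I$, $s$, $v$, $\ell$ and $S_e:=\frac12(V_i+V_j)I_e^H$ have degree at most two in $(\mathrm{Re}\,V,\mathrm{Im}\,V)$. Their differences therefore equal their derivatives at the midpoint, a standard device [16]. So in both cases of the theorem we have a variation $\dot V$ at a state, with $\dot V_0=0$, $\dot s=h$ real, and $\dot v=w$.

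Equations (2) imply
$$S=F\big(s-G(z\ell)\big),\qquad v_j-v_i=2\,\mathrm{Re}(z_e^HS_e),$$
$$|S_e|^2=\tfrac12\ell_e(v_i+v_j)-\tfrac14|z_e|^2\ell_e^2.$$
Differentiating the last identity gives

$$\dot\ell_e=\frac{4\,\mathrm{Re}(S_e^H\dot S_e)-\ell_e(w_i+w_j)}{v_i+v_j-|z_e|^2\ell_e}. \tag{15}$$

Here the denominator is at least 1, $|S_e|\le2\omega_e$, and $\ell_e\le\omega_e^2$.

*Step 2: The residual.* Let $\tau_0$ be one of the $\tau_e$, and put $\chi_e:=\rho_e\tau_e$. Define
$$c:=-G(\chi\dot\ell),\qquad b':=h-G\big((\rho+\tau_0\chi)\dot\ell\big).$$
Then $\dot S=F(b'-\tau_0c)+\mathbf iFc$, and
$$w=2Rb'+2y,\qquad\text{where } (\nabla y)_e:=(\tau_e-\tau_0)(Fc)_e.$$

Substituting these into (15) splits $\dot\ell$ into a linear function of $b'$ and a linear function of $c$. Hence
$$h=b'+Mb'+M'c$$
for matrices $M,M'$ that depend only on the state. They satisfy $|Mb|\lesssim\mathcal D(b,Rb)$ for all $b$, and $|M'c|\lesssim\mathcal D(c,y)$. Likewise
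$$|c|\lesssim\tau\big(\mathcal D(b',Rb')+\mathcal D(c,y)\big).$$

Apply Lemma 9 in each of the norms $\|\cdot\|_*$ and $\|F\cdot\|$, using $|\nabla y|\le2\Theta|Fc|$. In both norms $M$ and $M'$ are $O(\epsilon)$. For small $\epsilon$ it follows that $c$ is $O(\tau\epsilon)$ and $b'-h$ is $O(\epsilon)$, relative to $h$.

Put $b:=(\mathrm{Id}+M)^{-1}h$ and $\zeta:=2Rb-w$. Then $\zeta=2R(\mathrm{Id}+M)^{-1}M'c-2y$, so $\|\zeta\|_\infty\lesssim(\epsilon+\gamma)\|c\|_*$. This proves (9d).

We record one more estimate for later use. We have $\|\dot S-Fh\|\lesssim\epsilon\|Fh\|$, and
$$|\dot S_e-\dot I_e^H|\le\epsilon|\dot I_e|+\tfrac12\omega_e[\dot V]_e,\qquad |\nabla\dot V|\lesssim|\dot I|.$$
So (13) gives

$$\|\dot I-Fh\|\lesssim\epsilon\|Fh\|. \tag{16}$$

*Step 3: Duality.* Put $g:=Rb$ and $\sigma:=Mb$, so that $h=b+\sigma$ and $w+\zeta=2g$. We seek $\hat h$ with
$$|\hat h-h|\le\eta|h|,\qquad|R\hat h-g|\le\eta|g|,\qquad\|F\hat h-Fb\|\le\eta\|Fb\|$$
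for some $\eta\lesssim\epsilon$. This implies (9a)–(9c).

The requirement is that the subspace $\{(k,Rk,Fk)\}$ meet a compact convex set centered at $(h,g,Fb)$. The linear functionals that vanish on this subspace are
$$(k,k',k'')\mapsto f^Tk-a^Tk'-\sum_e\rho_e\psi_ek''_e,\qquad\text{with }\nabla f=Fa+\psi.$$
Such a functional takes the value $f^T\sigma$ at the center. By the separation theorem it suffices to show that

$$|f|^T|\sigma|\le\eta\big(|f|^T|h|+|a|^T|g|+\|\psi\|\|Fb\|\big). \tag{17}$$

Apply Lemma 8. For $e\in\mathbb P_k$,
$$[f]_e[g]_e\le2|f_ig_i|+2|f_jg_j|+[f]_e|g_j-g_i|\le11B_k.$$
Using $\omega=F\nu$ and (12),
$$|f|^T\mathcal D(b,g)=\frac12\sum_k\nu_k\sum_{e\in\mathbb P_k}\big([f]_e|g_j-g_i|+\rho_e\omega_e[f]_e[g]_e\big)\le5\,\nu^TB.$$
By (12) and (13),
$$\nu^TB\le\epsilon\|m\|_1+\|\psi\|\,\|\omega[g]\|\le\epsilon\big(|f|^T|b|+|a|^T|g|+3\|\psi\|\|Fb\|\big).$$
Now $|\sigma|\lesssim\mathcal D(b,g)$ and $|b|\le|h|+|\sigma|$. For small $\epsilon$, the resulting term $O(\epsilon)|f|^T|\sigma|$ can be moved to the left side. This proves (17).

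*Step 4: The converse.* Fix the operating point. Then $w+\zeta=2R(\mathrm{Id}+M)^{-1}h$ is linear in $h$. Let $\Psi(h)$ be the set of $\hat h$ satisfying (9a)–(9c). It is nonempty, compact and convex, and $\Psi$ has a closed graph.

Given $\hat h$, the correspondence $h\mapsto\hat h+h-\Psi(h)$ maps the ball $\|h\|_\infty\le2\|\hat h\|_\infty$ into itself. By Kakutani's theorem it has a fixed point $h$, and then $\hat h\in\Psi(h)$. ■

## Appendix C: Proof of Theorem 3: Uniqueness and Stability

Let $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_r$ use the weights $r_e$ in place of $\rho_e$. They are needed only if $c_0>0$. In that case A1 makes $\|\cdot\|_r^2$ comparable, within a factor $\Theta$, to a fixed multiple of $\|\cdot\|^2$. So (9c), (13) and (16) hold for $\|\cdot\|_r$ with other constants.

*Proof:* Take $(h,w)$ and $\hat h$ as in Theorem 2, with $\zeta=0$. Let dots denote differences or derivatives, according to the case.

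Since $|\dot Y_e-\dot I_e|\lesssim\epsilon|\dot I_e|+\omega_e|\dot V_i|$, (13) and (16) give $\|\dot Y-Fh\|\lesssim\epsilon\|Fh\|$. The variation of $|Y_e|^2$ is $O(\omega_e|\dot Y_e|)$. Applying (13) to $Rk$, we obtain from (7) that
$$\dot{\mathcal L}[k]=2\langle Fh,Fk\rangle_r+O(\epsilon)\|Fh\|_r\|Fk\|_r.$$
Thus the variation of $\partial\hat L$, paired with $\hat h$, equals

$$2c_0\theta_0\|Fh\|_r^2+\sum_i\theta_i\,\dot C_i'\,h_i+\sum_i\vartheta_i\,\dot\phi_i'\,w_i \tag{18}$$

where all the factors $\theta,\vartheta$ are $1+O(\epsilon)$. Each term is nonnegative. If $h\ne0$, then $w\ne0$ by (9a)–(9b), and (18) is positive because $\phi_i$ is strictly convex.

*Uniqueness.* Let $u\neq u'$ be fixed points and $h=u'-u$. By (9a), both $u+\hat h/2$ and $u'-\hat h/2$ lie in $X$. Hence $\langle\partial\hat L(u')-\partial\hat L(u),\hat h\rangle\le0$, which contradicts the positivity of (18).

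*Existence.* Clip $\phi_i'$ to $[-T,T]$, and extend it by $\pm T$ to a continuous nondecreasing function $\beta_i$ on $\mathbb R$. With $\beta_i$ in place of $\phi_i'$, the map (1a) is continuous on $X$. It has a fixed point $u$ by Brouwer's theorem.

Fix $\tilde u\in X^\circ$, with voltages $\tilde v$, and test the fixed point inequality with the $\hat h$ of $h=\tilde u-u$. This gives
$$\sum_i\vartheta_i\,\beta_i(v_i)(\tilde v_i-v_i)\ge-K',\qquad \vartheta_i\in[\tfrac12,\tfrac32],$$
with $K'$ independent of $T$. By monotonicity, $\beta_i(v_i)(\tilde v_i-v_i)\le\beta_i(\tilde v_i)(\tilde v_i-v_i)$, which is bounded independently of $T$.

If $|\beta_i(v_i)|=T$ and $T$ is large, then $v_i$ is near or beyond the corresponding limit. The $i$th term is then at most $-c'T$ for a fixed $c'>0$. So for large $T$ no clipping occurs, and $u$ is a fixed point in $X^\circ$.

*Eigenvalues.* Let $h$ be an eigenvector, padded with zeros. Apply Theorem 2 to its real and imaginary parts. The resulting complex $\hat h$ satisfies (9a)–(9c) and has the same support as $h$. Hence
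$$\hat h^H\mathcal Jh=\lambda\,\hat h^H\Gamma^{-1}h.$$
As in (18), each of these two forms is a sum of nonnegative numbers, not all zero, multiplied by complex factors $1+O(\epsilon)$. Both are therefore nonzero with argument $O(\epsilon)$. This proves part 2.

*Stability.* Near $u^*$, the projection holds the devices at a limit fixed. On the other coordinates, the Jacobian of (1a) is the identity minus a principal submatrix of $\Gamma\mathcal J$. By part 2, its spectral radius is less than one when $\Gamma$ is scaled down. ■

## Appendix D: Proof of Theorem 4: Suboptimality Bound

*Proof:* Apply Theorem 2 to $h=\tilde u-u^*$. For the linearized algorithm put $k:=\hat h$ and $y:=2Rk$. For the exact algorithm, apply the converse at $u^*$ to $\hat h$, call the result $k$, and put $y:=\partial_uv(u^*)k$. In both cases
$$k_i=\theta_ih_i,\qquad y_i=\vartheta_i(\tilde v_i+\zeta_i'-v_i^*),\qquad\|F(k-h)\|\lesssim\epsilon\|Fh\|,$$
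where $\theta_i,\vartheta_i=1+O(\epsilon)$ and $\|\zeta'\|_\infty\lesssim\tau(\gamma+\epsilon)\epsilon^2$. Since $u^*+k/2\in X$, we have $\langle g(u^*),k\rangle\ge0$. We bound the three parts of this inner product.

*Barrier.* The margin puts $\tilde v_i+\zeta_i'$ in $[\underline v_i,\overline v_i]$. Every $t$ in that interval satisfies $\phi_i'(v_i^*)(t-v_i^*)\le\|\mu\|_\infty$. So the barrier part is at most $(1+O(\epsilon))\,n\|\mu\|_\infty$.

*Devices.* By convexity and nonnegativity,
$$C_i'(u_i^*)k_i\le\theta_i\big(C_i(\tilde u_i)-C_i(u_i^*)\big)\le(1+O(\epsilon))C_i(\tilde u_i)-(1-O(\epsilon))C_i(u_i^*).$$

*Losses.* The loss part is $c_0$ times
$$2\,\mathrm{Re}\langle I^*,Fk\rangle_r+O(\epsilon)\|I^*\|_r\|Fk\|_r.$$
This follows from (16) in the exact case, and from (7) and (13) in the linearized case. By (16) applied to $h$, we may replace $Fk$ here by $D:=\tilde I-I^*$. The expression then equals
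$$\|\tilde I\|_r^2-\|I^*\|_r^2-\|D\|_r^2+O(\epsilon)\|I^*\|_r\|D\|_r\le\|\tilde I\|_r^2-(1-O(\epsilon^2))\|I^*\|_r^2.$$

Adding the three parts proves both claims. ■

## Appendix E: Proof of Theorem 6: Tightness

*Proof:* Exchanging real with reactive power, and $r$ with $x$, reduces $d=\mathbf i$ to $d=1$. Put $t:=\epsilon/20$. All constants below are absolute.

*Part 1.* Take the path $0\to1\to2\to3$ with $z_e=1+\mathbf i\tau_e$, where $\tau_1=\tau-\gamma$ and $\tau_2=\tau_3=\tau$. Let
$$s_1=0,\qquad s_2=u_2+\mathbf it,\qquad s_3=u_3,\qquad |u_2|,|u_3|\le2t.$$
Then A2 holds. Let $S=P+\mathbf iQ=I_1^H$ be the power that reaches bus 0. From (2),
$$v_1=1+2(P+\tau_1Q)+|z_1|^2|S|^2,\qquad v_2-2v_1+1=2\gamma Q+A|S|^2,$$
where $A:=|z_1+z_2|^2-2|z_1|^2\in[2,8]$. The reactive power balance reads

$$\tau\ell_3=\Xi(S):=t-Q-(\tau_1+\tau_2)|S|^2. \tag{19}$$

Thus $Q=t+O(t^2)$ at every operating point. Where also $P=O(t^2)$, the quadratic map $(P,Q)\mapsto(v_1,v_2)$ has a bounded Jacobian with determinant

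$$4(\gamma+At)+O(t^2)\ge\gamma+t. \tag{20}$$

Choose $S^\circ=\mathbf i(t+O(t^2))$ with $\Xi(S^\circ)=\tau t^2$. It determines $V_1^\circ$ and $V_2^\circ$. For each sign, the equation $V_3-z_3I_3=V_2^\circ$ has a solution with
$$I_3=\pm tV_3/|V_3|,\qquad |V_3|=\pm t+\sqrt{v_2^\circ-\tau^2t^2}.$$
These solutions satisfy (19), so $\mathrm{Im}\,s_2=t$. They are the operating points of two controls $u^\pm$ with $u_3^\pm=\pm t+O(t^2)$ and $u_2^\pm=\mp t+O(t^2)$.

Now consider an operating point with $u_3=0$. It has $\Xi(S)=0$, so $|S-S^\circ|\gtrsim\tau t^2$. If $|v_1-v_1^\circ|\le t^2$, then $P=O(t^2)$, and (20) applies at the midpoint of $S$ and $S^\circ$. In either case
$$\max_{i=1,2}|v_i-v_i^\circ|\ge\delta:=c\tau(\gamma+\epsilon)\epsilon^2.$$

Set the limits at buses 1 and 2 to $v_i^\circ\pm\delta$, and those at bus 3 to $1\pm\frac12$. Then $X^\circ$ contains $u^\pm$ but no point with $u_3=0$. Take $C=(u_3-u_3^+)^2$. The point $u^+$ has margin $\delta$ and zero cost. A minimizer of $L$ on the component of $u^-$ is a fixed point of cost at least $t^2/2$.

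*Part 2.* Work at $u^+$ in the same network. We have $\partial P/\partial u_i=1+O(t)$ and $\Xi=\tau u_3^2/v_3$. Hence
$$\det\frac{\partial(P,\Xi)}{\partial(u_2,u_3)}=2\tau t+O(\tau t^2)>0,\qquad\det\frac{\partial(P,\Xi)}{\partial(P,Q)}=-1+O(t)<0.$$
With (20), this gives $\det\partial(v_1,v_2)/\partial(u_2,u_3)<0$.

Insert a bus $2'$ with zero injection on line $(2,3)$, at a fraction $\varsigma>0$ of its length from bus 2. This does not change the power flow. For small $\varsigma$, the matrix $J:=\partial(v_1,v_{2'})/\partial(u_2,u_3)$ still has negative determinant. Its linearized counterpart
$$\hat J=2\begin{pmatrix}1&1\\2&2+\varsigma\end{pmatrix}$$
has positive determinant.

Take $C=0$ and center every voltage window at its value at $u^+$. Then $u^+$ minimizes $L$, and $\partial\hat L(u^+)=0$. Give the windows half-width $\delta'$ at buses $1$ and $2'$, and half-width $\frac12$ elsewhere. The Jacobian of $\partial\hat L$ in $(u_2,u_3)$ is
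$$2\overline\mu\big(\hat J^TJ/\delta'^2+O(1)\big).$$
For small $\delta'$ its determinant is negative, and it stays negative after multiplication by $\Gamma$. So the Jacobian of (1a) has a real eigenvalue larger than one.

*Part 3.* Take a DC network with unit lines $(0,1)$, $(1,2)$ and $(1,3)$. Let $s_1=0$, let $s_i=u_i\in[0,t]$ for $i=2,3$, and let
$$C=(t-u_2)+(1+t)(t-u_3).$$
Let $\overline v_1$ be the common value of $v_1$ at $u^\dagger=(t,0)$ and $\tilde u=(0,t)$, and let all other limits be slack. Then $C(u^\dagger)=(1+t)C(\tilde u)$.

From $V_1=1+I_2+I_3$ and $u_i=(V_1+I_i)I_i$ we obtain, at $u^\dagger$,
$$\frac{\partial v_1/\partial u_3}{\partial v_1/\partial u_2}=\frac{V_1+2I_2}{V_1}=1+2t+O(t^2)>1+t.$$
So $C$ increases along every nonzero direction allowed by the linearized constraints, and $u^\dagger$ is a strict local minimum of the constrained problem. It is also a limit of points of $X^\circ$. Hence, as $\mu\to0$, the minimizers of $L$ on a small closed ball around $u^\dagger$ converge to $u^\dagger$, and they are eventually fixed points. The same argument gives further fixed points near $\tilde u$. ■

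## Appendix F: Proof of Theorem 7: Explicit Constants

*Proof:* Take the state and variation of Step 1 in Appendix B. Put $U:=|V|$ and $g:=\dot U=w/(2U)$. Let $\theta_e$ be the angle difference across line $e$.

Since $z$ and $h$ are real, $\mathrm{Im}\,\dot S=0$. So $U_iU_j\sin\theta_e$ is stationary, and the variation of $U_iU_j\cos\theta_e$ is $(U_jg_i+U_ig_j)\sec\theta_e$. Differentiate
$$\mathrm{Re}\,s_i=\sum_{j\sim i}\frac{U_i^2-U_iU_j\cos\theta_e}{\rho_e},$$
where the sum is over the neighbors of $i$. This gives $h/U=b+\sigma$, with $b:=R^{-1}g$ and
$$\sigma_i=\frac{\mathrm{Re}\,s_i}{U_i^2}\,g_i-\sum_{j\sim i}\frac1{\rho_e}\Big(\frac{U_j\sin^2\theta_e}{U_i\cos\theta_e}\,g_i+(\sec\theta_e-1)\,g_j\Big).$$

The first coefficient is at most $\nu_i/(1-\epsilon)$ in absolute value. Both $U_i|\sin\theta_e|$ and $U_j|\sin\theta_e|$ are at most $\rho_e\omega_e\le\epsilon$. Hence $(1-\epsilon)^2\cos^2\theta_e\ge1-2\epsilon$. Also $\sec\theta_e-1\le\frac12\tan^2\theta_e$. So the four coefficients contributed by line $e$ sum to at most $3\rho_e\omega_e^2/(1-2\epsilon)$.

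For $f=Ra$, parts 1 and 3 of Lemma 8, together with (12), now give
$$|f|^T|\sigma|\le\Big(\frac1{1-\epsilon}+\frac{3\epsilon}{1-2\epsilon}\Big)\nu^TB\le2\epsilon\big(|f|^T|b|+|a|^T|g|\big).$$
Since $|b|\le|h/U|+|\sigma|$ and $2\epsilon/(1-2\epsilon)\le3\epsilon$,
$$|f|^T|\sigma|\le3\epsilon\big(|f|^T|h/U|+|a|^T|g|\big).$$
Separation as in Step 3, without the line coordinates, gives (11). Step 4, applied to $U\hat h$, gives the converse.

When $c_0=0$, Appendices C and D use only the componentwise factors $\theta_i,\vartheta_i$. By (11) these are positive and within a ratio $\kappa$ of one another. The ratio is $\kappa^2$ when the converse is also used. A small multiple of each test direction is still feasible, so existence, uniqueness, the cost bounds and connectedness follow as before.

In the eigenvalue argument, each term has argument at most $\arcsin3\epsilon$ in absolute value. This gives the stated sector, and with it local stability. ■
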